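# A Short Proof of the Regret Bound for Collaborative Bayesian Optimization with Constrained Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In collaborative Bayesian optimization, an agent may receive misleading suggestions from its peers. Chen, Jiang, Qin, and Al Kontar (2025) showed that their algorithm, $\mathcal{CGP}$-UCB, nevertheless has cumulative regret $\tilde{\mathcal O}(\gamma_T\sqrt T)$, however much the agents' objectives differ. This article gives a short, self-contained proof. The idea is to compare each fantasy model with the agent's own posterior. Their difference is itself a kriging predictor, so one classical Cauchy–Schwarz inequality controls the effects of both the fantasy data and the real data. The probabilistic part consists of two applications of Markov's inequality. The proof gives explicit constants and allows adversarial borrowed designs and arbitrary rejection rules.

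**KEYWORDS:** Collaborative Bayesian optimization; Fantasy models; Kriging; Regret bounds

## 1. Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process ($\mathcal{GP}$) to past experiments and using it to choose the next one. When several agents face related problems, they may save experiments by exchanging promising designs. In the method of Chen et al. (2025), an agent simulates responses at the designs it borrows, keeps the simulations that promise an improvement, and refits its surrogate to each of them. These *fantasy models* then determine an upper confidence bound (UCB).

The main theorem of Chen et al. (2025, Theorem 4) says that this procedure keeps the usual regret rate of $\mathcal{GP}$-UCB without any assumption relating the agents. The obstacle to proving it is that a fantasy model is partly trained on invented responses, which have been selected for being large. Their argument starts from the confidence bound of Chowdhury and Gopalan (2017). It combines that bound with a Chernoff bound to compare each invented response with the true function, and then carries these errors through the model fitted to the mixed data.

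We avoid both the comparison of invented responses with the truth and the error analysis for mixed data. Before rejection, an invented response differs from the agent's *own posterior mean* by a centered Gaussian variable of variance at most one. This is all that needs to be known about it.

**Contributions:**

(a) *One inequality:* The mean shift and the variance reduction caused by fantasy data follow from two substitutions in Lemma 1. Two more substitutions handle the bias and the noise of the real data.

(b) *A complete argument:* No confidence bound, concentration theorem or regret lemma is imported.

(c) *Full generality:* We obtain the generalization bound and the regret bound of Chen et al. under their assumptions. We keep their time-varying nugget, the Monte Carlo variance in their acquisition function, and the discarding of designs after the samples are seen. Section 5.1 addresses an apparently misplaced radical sign in their exploration parameter.

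## 2. Related Work

The regret analysis of $\mathcal{GP}$-UCB goes back to Srinivas et al. (2010), who bounded the sum of posterior variances by the information gain. Chowdhury and Gopalan (2017) sharpened the confidence bound using the method of mixtures (de la Peña, Klass, and Lai 2004; Abbasi-Yadkori, Pál, and Szepesvári 2011); see also Whitehouse, Wu, and Ramdas (2023). Our treatment of the observation noise and of the variance sum follows these standard arguments, which we write out in full.

Artificial observations have long been used in batch BO. Desautels, Krause, and Burdick (2012) widened confidence intervals to offset the variance that such observations remove. The variance comparison in Property 2 is a known consequence of Calandriello et al. (2020, Lemma 4). Qian, Xiong, and Xue (2019) analyzed pseudo-points with the two-stage conditioning formulas that we also use, and obtained an additive error term in the regret. Sugiura, Takeuchi, and Takeno (2026) bounded the Bayesian regret of conditioning on a single posterior sample, without rejection.

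In federated BO, introduced by Dai, Low, and Jaillet (2020), Wei, Li, and Wang (2026) recently proved robustness to misleading guidance for a different algorithm, which leaves the local mean unchanged and only enlarges the variance. Fantasy models move the mean and reduce the variance, so that result does not cover them. The only earlier proof for $\mathcal{CGP}$-UCB that we know is that of Chen et al. (2025). Our comparison with it rests on the outline in their Section 5, since we did not have access to their supplement.

Finally, Lemma 1 is a form of the classical worst-case interpretation of the kriging variance (Kanagawa et al. 2018, Section 3.4). The identity behind it appears in Vakili et al. (2021, Proposition 1). Our contribution is to apply it to the posterior kernel, which reduces the whole effect of collaboration to the length of one Gaussian vector per sample.

## 3. Setup and Notation

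There are $N$ agents. Agent $n$ seeks a maximizer $x_n^*$ of $f_n:\mathcal X\to\mathbb R$, uses a kernel $k_n$, and observes $y_{n,t}=f_n(x_{n,t})+\varepsilon_{n,t}$. We treat one agent at a time and usually drop the index $n$. As usual, the maxima below are assumed to be attained and all choices to be measurable.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the norm of the reproducing kernel Hilbert space $\mathcal H_q$ of a positive semidefinite kernel $q$. For a list $Z=(z_1,\dots,z_m)$ of designs, $h(Z)$ and $q(Z,x)$ are column vectors of values, and $q(Z,Z)$ is the Gram matrix. Given a nugget $\lambda>0$, define

$$
w(x)=\{q(Z,Z)+\lambda I\}^{-1}q(Z,x),\qquad v(x)^2=q(x,x)-q(Z,x)^\top w(x). \tag{1}
$$

A centered $\mathcal{GP}$ with kernel $q$, fitted to responses $u\in\mathbb R^m$ at $Z$, has mean $w(x)^\top u$, standard deviation $v(x)$, and covariance $q(x,x')-q(Z,x)^\top w(x')$. An empty list leaves the prior unchanged.

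The agent's own posterior at round $t$ uses the kernel $k$, the designs $X_t=(x_1,\dots,x_t)$, their observed responses, and the nugget

$$
\hat\lambda_t=1+2/t\in(1,3].
$$

We denote its mean, covariance and standard deviation by $\mu_t$, $c_t$ and $\sigma_t$, and put $K_t=k(X_t,X_t)$.

## 4. Methodology

### 4.1. The $\mathcal{CGP}$-UCB Algorithm

Each agent starts with a fixed number $t_0\ge1$ of initial designs. In each round $t\ge t_0$ it takes four steps.

1. It borrows a list $E_t$ of at most $N_{\max}$ designs, where $N_{\max}\ge1$. The list may depend in any way on the past of all agents.
2. Given that past and $E_t$, it draws $S_{\rm raw}$ raw samples $g_{t,s}(E_t)=\mu_t(E_t)+\xi_{t,s}$, where $\xi_{t,s}\sim\mathcal N(0,c_t(E_t,E_t))$.
3. It retains a sublist $E_t'$ of the designs and $S_t\ge1$ of the samples. For each retained $s$, it fits a fantasy model with nugget $\hat\lambda_t$ to its real data together with the responses $g_{t,s}(E_t')$. This model has mean $\mu^+_{t,s}$ and standard deviation $\sigma_t^+$. By (1), the latter does not depend on $s$.
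4. It chooses $x_{t+1}$ to maximize

$$
\alpha_t(x)=\bar\mu_t^+(x)+\beta_t\sqrt{\sigma_t^+(x)^2+\varsigma_t^+(x)},
$$

where, with sums taken over the retained samples,

$$
\bar\mu_t^+=\frac1{S_t}\sum_s\mu_{t,s}^+,\qquad \varsigma_t^+=\frac1{S_t-1}\sum_s(\mu_{t,s}^+-\bar\mu_t^+)^2 .
$$

We set $\varsigma_t^+=0$ if $S_t=1$. If nothing is accepted, $E_t'$ is empty and every fantasy model equals the agent's own posterior.

Chen et al. retain the samples that exceed $\max_x\mu_t(x)$ at every retained design, and discard designs that too few samples support. We allow *any* rule in Step 3.

### 4.2. An Inequality for Kriging Predictors

All our pointwise error bounds come from Lemma 1. It is proved, like the other results, in the Supplementary Materials at the end of this article.

**Lemma 1.** *In the setting of (1), for every $h\in\mathcal H_q$, $u\in\mathbb R^m$ and $x\in\mathcal X$,*

$$
|w(x)^\top u-h(x)|\le v(x)\sqrt{\|h\|_q^2+\lambda^{-1}|u-h(Z)|^2}.
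$$

### 4.3. The Effect of Fantasy Data

A fantasy model results from updating the agent's own posterior at $E_t'$. Applying Lemma 1 to the posterior kernel $c_t$ therefore compares the two models.

**Property 2 (Stability under Fantasy Data).** *If $k(x,x)\le1$ on $\mathcal X$, then for every retained $s$ and every $x$,*

$$
|\mu_{t,s}^+(x)-\mu_t(x)|\le|\xi_{t,s}|\,\sigma_t^+(x),\qquad
\sigma_t^+(x)\le\sigma_t(x)\le\sqrt{1+N_{\max}}\;\sigma_t^+(x).
$$

Property 2 is deterministic and does not involve $f$. Moreover, $\xi_{t,s}$ is the vector drawn *before* rejection, so we never need the distribution of an accepted sample.

## 5. Theoretical Analysis

We work under the assumptions of Chen et al. (2025). Let $\mathcal F_{t-1}$ be the history of the system just before the agent observes $y_t$, including its choice of $x_t$.

**Assumption 1.** For each agent, $f\in\mathcal H_k$ and $\|f\|_k\le B$.

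**Assumption 2.** For each agent, $k(x,x)\le1$ on $\mathcal X$, and $\mathbb E[e^{\theta\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\theta^2R^2/2}$ for all $\theta\in\mathbb R$ and all $t$, where $R>0$.

The maximum information gain of the surrogate is

$$
\gamma_t=\sup_{Z\in\mathcal X^t}\tfrac12\ln\det\{I+\hat\lambda_t^{-1}k(Z,Z)\},
$$

which is nondecreasing in $t$. The proofs remain valid if $\gamma_t$ is replaced throughout by any nondecreasing upper bound, such as the maximum over agents or the gain computed with a smaller fixed noise variance. For a horizon $T$ and $\delta\in(0,1)$, put

$$
\ell=\sqrt{2\ln(4S_{\rm raw}NT/\delta)},\qquad
Q_t=B+R\sqrt{2\{\gamma_t+1+\ln(4NT/\delta)\}}+\ell .
$$

This is the quantity $Q_{n,t}$ of Chen et al., and our two theorems are numbered to match theirs.

After Lemma 1 and Property 2, only two kinds of random quantity remain: the lengths $|\xi_{t,s}|$ and one quadratic form in the observation noise. Each has an easily bounded exponential moment, which leads to Theorem 3.

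**Theorem 3 (Accuracy of the Fantasy Models).** *Under Assumptions 1 and 2, fix $t\ge t_0$. With probability at least $1-\delta/T$, simultaneously for all agents, all retained $s$ and all $x$,*

$$
|\mu_{t,s}^+(x)-\mu_t(x)|\le\sqrt{2N_{\max}}\;\ell\,\sigma_t^+(x), \tag{2}
$$

$$
|\mu_{t,s}^+(x)-f(x)|\le\sqrt{2N_{\max}}\;Q_t\,\sigma_t^+(x). \tag{3}
$$

The two bounds have different roles. Inequality (3) makes $\alpha_t$ an upper bound on $f$. Inequality (2) shows that the fantasy models agree with one another up to a logarithmic multiple of $\sigma_t^+$, which controls $\varsigma_t^+$. Using (3) for that purpose would cost an extra factor of $\sqrt{\gamma_T}$ in the regret.

We now turn to the cumulative regret $R_{n,T}=\sum_{t=1}^T\{f_n(x_n^*)-f_n(x_{n,t})\}$. The notation $\tilde{\mathcal O}$ hides logarithmic factors in $T$.

**Theorem 4 (Regret of $\mathcal{CGP}$-UCB).** *Under Assumptions 1 and 2, let $\beta_t$ be nondecreasing with $\beta_t\ge\sqrt{2N_{\max}}\,Q_t$. With probability at least $1-\delta$, every agent satisfies*

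$$
R_{n,T}\le2Bt_0+8\sqrt{2N_{\max}}\;\ell\,\beta_T\sqrt{T\gamma_T}. \tag{4}
$$

*In particular, for $\beta_t=\sqrt{2N_{\max}}\,Q_t$,*

$$
R_{n,T}\le2Bt_0+16N_{\max}\,\ell\,Q_T\sqrt{T\gamma_T}=\tilde{\mathcal O}(\gamma_T\sqrt T).
$$

No relation among the objectives is assumed, and the borrowed designs may be adversarial. For the squared exponential kernel on a compact convex subset of $\mathbb R^D$, we have $\gamma_T=\mathcal O((\ln T)^{D+1})$ (Srinivas et al. 2010), so the regret is $\tilde{\mathcal O}(\sqrt T)$.

### 5.1. The Exploration Parameter

In the text of Chen et al. available to us, the confidence multiplier in Theorem 3 appears as $\sqrt2N_{\max}Q_t$, and the exploration parameter in Theorem 4 as $\sqrt{2N_{\max}Q_t}$. We read both as $\sqrt{2N_{\max}}\,Q_t$. Our results also cover the first expression: (3) implies the bound with that multiplier, and (4) gives the same rate when it is used as $\beta_t$.

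We do not claim the theorem with $Q_t$ under the radical. We regard that placement as a misprint, because it fails even for one agent without noise. Take $N=N_{\max}=S_{\rm raw}=R=t_0=1$, $\delta=1/2$, $B=\ln T$, zero noise, and

$$
\mathcal X=\{0,1\},\qquad k(x,x')=\mathbf 1\{x=x'\},\qquad f(0)=\tfrac35B,\qquad f(1)=\tfrac45B,\qquad x_1=0 .
$$

Here $\gamma_t\le\ln(1+t)$, so $\beta_t=\sqrt{2Q_t}=\mathcal O(\sqrt B)$ uniformly in $t\le T$. As long as only design $0$ has been tried,

$$
\alpha_t(1)=\beta_t,\qquad \alpha_t(0)\ge\frac{t}{t+\hat\lambda_t}\,f(0)\ge\frac{3B}{20}.
$$

For large $T$, design $1$ is therefore never tried, and the regret is $BT/5$. This exceeds $\gamma_T\sqrt T$ times any fixed polynomial in $B$ and $\ln T$.

## 6. Conclusion

The robustness of $\mathcal{CGP}$-UCB has a simple cause. With high probability, a bounded number of simulated responses moves the posterior mean by at most a logarithmic number of standard deviations. It also reduces the standard deviation by at most a constant factor. Both facts follow from one inequality, and the ordinary UCB argument then applies. Like the original theorem, this shows that collaboration preserves the regret rate. Showing that it improves the rate would require assumptions linking the agents' objectives.

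## Supplementary Materials

Throughout the proofs, $M=N_{\max}$.

### S.1. Proof of Lemma 1

Let $w=w(x)$ and $\psi=q(x,\cdot)-\sum_jw_j\,q(z_j,\cdot)$. By the reproducing property and (1),

$$
w^\top u-h(x)=w^\top\{u-h(Z)\}-\langle h,\psi\rangle_q,
$$

$$
\|\psi\|_q^2+\lambda|w|^2=q(x,x)-2w^\top q(Z,x)+w^\top\{q(Z,Z)+\lambda I\}w=v(x)^2 .
$$

The claim follows from the Cauchy–Schwarz inequality in $\mathcal H_q\oplus\mathbb R^m$. ∎

### S.2. Proof of Property 2

Gaussian conditioning can be done in two stages, first on the real data and then on the fantasy data. Hence $\mu_{t,s}^+-\mu_t=w^\top\xi'$ and $\sigma_t^+=v$, where $w$ and $v$ are given by (1) with $(q,Z,\lambda)=(c_t,E_t',\hat\lambda_t)$, and $\xi'$ is the subvector of $\xi_{t,s}$ indexed by $E_t'$. These are algebraic identities, valid however the designs and responses were selected. In particular, $\sigma_t^+\le\sigma_t\le1$.

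Lemma 1 with $(h,u)=(0,\xi')$ gives the first claim, since $\hat\lambda_t\ge1$ and $|\xi'|\le|\xi_{t,s}|$.

Next take $(h,u)=(c_t(x,\cdot),0)$. Then $h(x)=\|h\|_{c_t}^2=\sigma_t(x)^2$, and $|h(z)|\le\sigma_t(x)\sigma_t(z)\le\sigma_t(x)$ for every $z$. Lemma 1 gives

$$
\sigma_t(x)^2\le\sigma_t^+(x)\,\sigma_t(x)\sqrt{1+M},
$$

which is the remaining claim. ∎

### S.3. Proof of Theorem 3

Fix an agent. Write $p=\delta/(4NT)$, $K=K_t$, $\lambda=\hat\lambda_t$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_t)^\top$.

*The raw samples.* Pad $\xi=\xi_{t,s}$ with zeros to length $M$. Given the past and $E_t$, its coordinates are centered Gaussians of variance at most one. By convexity,

$$
\mathbb E\,e^{|\xi|^2/(4M)}\le\frac1M\sum_{j=1}^M\mathbb E\,e^{\xi_j^2/4}\le\sqrt2 .
$$

By Markov's inequality and a union bound, all raw samples satisfy $|\xi_{t,s}|\le\sqrt{2M}\,\ell$, except with probability at most $\sqrt2\,S_{\rm raw}e^{-\ell^2/2}=\sqrt2\,p$. Property 2 then gives (2).

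*The noise.* Let $W=\varepsilon^\top K(K+\lambda I)^{-1}\varepsilon$. Applying Gram–Schmidt to $k(x_1,\cdot),\dots,k(x_t,\cdot)$ in this order gives $K/\lambda=LL^\top$, where $L$ is a lower triangular $t\times t$ matrix whose $i$th row depends only on $x_1,\dots,x_i$. (A linearly dependent vector contributes a zero column.) For fixed $z\in\mathbb R^t$, the entry $(Lz)_i$ is thus $\mathcal F_{i-1}$-measurable. Using Assumption 2 successively for $i=t,\dots,1$,

$$
\mathbb E\exp\left\{\frac{\varepsilon^\top Lz}{R}-\frac{|Lz|^2}2\right\}\le1 .
$$

Integrate over $z\sim\mathcal N(0,I_t)$. By Tonelli's theorem and completion of the square,

$$
\mathbb E\left[\det(I+L^\top L)^{-1/2}\exp\left\{\frac{\varepsilon^\top L(I+L^\top L)^{-1}L^\top\varepsilon}{2R^2}\right\}\right]\le1 .
$$

Here $L(I+L^\top L)^{-1}L^\top=K(K+\lambda I)^{-1}$ and $\det(I+L^\top L)=\det(I+K/\lambda)\le e^{2\gamma_t}$. Thus $\mathbb E\,e^{W/(2R^2)}\le e^{\gamma_t}$. By Markov's inequality, except with probability at most $p$, we have $W\le2R^2\{\gamma_t+\ln(1/p)\}$ and hence $B+\sqrt W\le Q_t-\ell$.

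*Combining the two.* Let $w$ be the weights (1) for $(k,X_t,\lambda)$. Put $a=(K+\lambda I)^{-1}\varepsilon$ and $h_\varepsilon=\sum_ia_i\,k(x_i,\cdot)$. Then

$$
\mu_t(x)-f(x)=\{w(x)^\top f(X_t)-f(x)\}+h_\varepsilon(x).
$$

Lemma 1 with $(h,u)=(f,f(X_t))$ bounds the first term in absolute value by $B\sigma_t(x)$. With $(h,u)=(h_\varepsilon,0)$, it bounds the second by $\sqrt W\sigma_t(x)$, because

$$
\|h_\varepsilon\|_k^2+\lambda^{-1}|h_\varepsilon(X_t)|^2=a^\top Ka+\lambda^{-1}|Ka|^2=W/\lambda\le W .
$$

Outside the two exceptional events, Property 2 and $1+M\le2M$ now give

$$
|\mu_t(x)-f(x)|\le(Q_t-\ell)\,\sigma_t(x)\le\sqrt{2M}\,(Q_t-\ell)\,\sigma_t^+(x).
$$

Adding (2) proves (3). Over all agents, the failure probability is at most $N(1+\sqrt2)p<\delta/T$. ∎

### S.4. Proof of Theorem 4

With probability at least $1-\delta$, inequalities (2) and (3) hold for all agents and all $t_0\le t<T$. We work on this event.

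*One round.* A sum of squared deviations is smallest about the sample mean. So for $S_t\ge2$, inequality (2) gives

$$
\varsigma_t^+\le\frac1{S_t-1}\sum_s(\mu_{t,s}^+-\mu_t)^2\le4M\ell^2(\sigma_t^+)^2 .
$$

The resulting bound is trivial for $S_t=1$. Averaging (3) gives $|\bar\mu_t^+-f|\le\beta_t\sigma_t^+$. Since $\sqrt M\ell\ge1$ and $\sigma_t^+\le\sigma_t$, we have everywhere on $\mathcal X$

$$
f\le\alpha_t\le f+(2+2\sqrt M\ell)\,\beta_t\sigma_t^+\le f+4\sqrt M\,\ell\,\beta_T\,\sigma_t .
$$

As $f(x^*)\le\alpha_t(x^*)\le\alpha_t(x_{t+1})$, it follows that

$$
f(x^*)-f(x_{t+1})\le4\sqrt M\,\ell\,\beta_T\,\sigma_t(x_{t+1}). \tag{5}
$$

*Summing over rounds.* Let $d_t\in[0,1]$ be the variance (1) at $x_{t+1}$ for $(q,Z,\lambda)=(k,X_t,3)$. The variance in (1) is nondecreasing in $\lambda$, so $\sigma_t(x_{t+1})^2\le d_t$. Successive Schur complements give $\det(I+K_T/3)=\prod_{t=0}^{T-1}(1+d_t/3)$. Since $d\le4\ln(1+d/3)$ on $[0,1]$ and $\hat\lambda_T\le3$,

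$$
\sum_{t=t_0}^{T-1}\sigma_t(x_{t+1})^2\le4\ln\det(I+K_T/3)\le8\gamma_T .
$$

By Cauchy–Schwarz, the regrets in (5) sum to at most $4\sqrt M\,\ell\,\beta_T\sqrt{8T\gamma_T}$. Each initial design costs at most $2B$, because $|f(x)|\le\|f\|_k\sqrt{k(x,x)}\le B$. This proves (4).

Finally, $\ell=\mathcal O(\sqrt{\ln T})$ and $Q_T=\mathcal O(\sqrt{\gamma_T}+\sqrt{\ln T})$. Also $\gamma_T\ge\gamma_1>0$, unless $k\equiv0$, in which case the regret is zero. The rate $\tilde{\mathcal O}(\gamma_T\sqrt T)$ follows. ∎

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011), "Improved Algorithms for Linear Stochastic Bandits," in *Advances in Neural Information Processing Systems* (Vol. 24).

Calandriello, D., Carratino, L., Lazaric, A., Valko, M., and Rosasco, L. (2020), "Near-Linear Time Gaussian Process Optimization with Adaptive Batching and Resparsification," arXiv:2002.09954.

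Chen, Q., Jiang, L., Qin, H., and Al Kontar, R. (2025), "Multi-Agent Collaborative Bayesian Optimization via Constrained Gaussian Processes," *Technometrics*, 67, 32–45.

Chowdhury, S. R., and Gopalan, A. (2017), "On Kernelized Multi-Armed Bandits," in *International Conference on Machine Learning*, pp. 844–853.

Dai, Z., Low, B. K. H., and Jaillet, P. (2020), "Federated Bayesian Optimization via Thompson Sampling," in *Advances in Neural Information Processing Systems* (Vol. 33), pp. 9687–9699.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004), "Self-Normalized Processes: Exponential Inequalities, Moment Bounds and Iterated Logarithm Laws," *The Annals of Probability*, 32, 1902–1933.

Desautels, T., Krause, A., and Burdick, J. (2012), "Parallelizing Exploration-Exploitation Tradeoffs with Gaussian Process Bandit Optimization," arXiv:1206.6402.

Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B. K. (2018), "Gaussian Processes and Kernel Methods: A Review on Connections and Equivalences," arXiv:1807.02582.

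Qian, C., Xiong, H., and Xue, K. (2019), "Bayesian Optimization Using Pseudo-Points," arXiv:1910.05484.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. (2010), "Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design," in *International Conference on Machine Learning*; arXiv:0912.3995.

Sugiura, S., Takeuchi, I., and Takeno, S. (2026), "Randomized Kriging Believer for Parallel Bayesian Optimization with Regret Bounds," arXiv:2603.01470.

Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D.-S. (2021), "Optimal Order Simple Regret for Gaussian Process Bandits," arXiv:2108.09262.

Wei, J., Li, C., and Wang, S. (2026), "GUIDE-FBO: Guidance via Uncertainty Intervention and Distributional Exchange for Federated Bayesian Optimization," arXiv:2609.35038.

Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023), "On the Sublinear Regret of GP-UCB," arXiv:2307.07539.
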